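# Inpainting of Moving Textures and Wavefields via High-dimensional Universal Shearlet Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Guarantees for shearlet inpainting usually concern a sparse image, such as a single edge. We treat videos in which an arbitrary picture is carried by an unknown smooth flow and, more generally, finite sums of solutions of unknown strictly hyperbolic equations, in space-time dimension $D\ge3$. The video is smoothly windowed, limited to spatial frequencies below $N$, and observed without noise. We use band-limited universal shearlets with smoothly glued seams. For parabolic scaling, $\ell^1$ minimization recovers each such video with error $O(N^{-A})$ for every $A$ across a time gap of length $N^{-1/2-\varepsilon}$. With high probability it does the same from a random fraction $N^{-1/3+\varepsilon}$ of the voxels. Both exponents are sharp for this algorithm and independent of $D$. Every other limiting scaling parameter in $(0,2)$ is worse, in the worst case, for both problems.

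**Keywords** Video inpainting · $\ell^1$ minimization · Shearlets · Hyperbolic equations · Projection theorems

**Mathematics Subject Classification** 42C40 · 42C15 · 94A08 · 94A20

## 1 Introduction

Space-time shearlets and curvelets are used to fill in missing parts of videos [14] and seismic records [11], and related methods interpolate light fields [17]. These methods do not estimate the motion in the data. In the experiment of Amiri and Kamyabi-Gol [2, Fig. 8], three-dimensional shearlets nevertheless restore a video better than two-dimensional ones. This suggests that the transform exploits motion implicitly.

The existing theory rests on a different mechanism. King, Kutyniok and Zhuang [13] proved recovery of a line singularity across a gap. Genzel and Kutyniok [7] allowed a general scaling sequence $(\alpha_j)_j$, and [2] extended their analysis to a hyperplane in $\mathbb R^D$. Later work covers curved edges [10] and textures that are sparse in a Gabor frame [5]. In all these models the picture itself is sparse. For random sampling, [12] recovers snapshots of solutions of evolution equations whose Fourier coefficients are compressible, and [1] describes obstacles to obtaining sample bounds for shearlets from general compressed sensing theorems.

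In this paper we make no sparsity assumption on the picture. We assume that the video solves a smooth transport equation, wave equation or other strictly hyperbolic equation, or is a finite sum of such layers. The algorithm is the $\ell^1$ minimization of [2] and does not know the equations. Let $N$ be the spatial bandwidth, let $D\ge3$ and $\alpha_j\to\alpha\in(0,2)$, and put
$$\beta=\tfrac12\max\{\alpha,2-\alpha\}.$$
Up to factors $N^\varepsilon$, we obtain the following worst-case thresholds.

- The longest time gap that can be filled has length $N^{-\beta}$ (Theorem 1). For $\alpha=1$ this is $\sqrt N$ consecutive frames out of about $N$.
- For $1\le\alpha<2$, the smallest sufficient fraction of randomly observed voxels is $N^{-2(1-\beta)/3}$ (Theorem 2). For $\alpha<1$ we prove only that this fraction is necessary.

Thus parabolic scaling is the unique best choice, whereas the guarantees of [2, 7] keep improving as $\alpha$ decreases.

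For $\alpha=1$, a count of significant coefficients would predict the voxel threshold $N^{-1/2}$. The true value is $N^{-1/3}$, because sampling noise can concentrate on shearlets of particular directions. We bound these directions by a local version of the Fourier argument behind the projection theorems in [6, 15]. We then remove them with filters, inside an iteration modeled on the golfing scheme of Gross [8].

The thresholds concern this algorithm, rather than all possible methods. The random sampling result holds for each video fixed before the mask is drawn. Noise and occlusion boundaries between layers are not treated.

Section 2 gives an abstract recovery criterion. Section 3 introduces the shearlet system and the video model, and treats missing frames. Section 4 treats random voxels.

## 2 Abstract Model and Recovery via $\ell^1$ Minimization

Let $\mathcal H=\mathcal H_{\rm K}\oplus\mathcal H_{\rm M}$ be a complex Hilbert space, split into a known and a missing part. Let $\Psi=(\psi_\gamma)_{\gamma\in\Gamma}$ be a Parseval frame with analysis operator $T$, and write $\|f\|_{1,\Psi}=\|Tf\|_1\ge\|f\|$. Algorithm 1 of [2] returns
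$$f^\star\in\operatorname{argmin}\{\|g\|_{1,\Psi}:\ g-f\in\mathcal H_{\rm M}\}.\tag{1}$$
If $\|f\|_{1,\Psi}<\infty$, minimizers exist by weak compactness and Fatou's lemma. Our statements apply to every minimizer.

The following criterion is a variant of inexact duality [4, 8].

**Lemma 1** *Let $\Lambda\subset\Gamma$ be finite and $\eta\le\frac1{8(|\Lambda|+1)}$. Suppose that*
$$|\langle s,Te\rangle|\le\tfrac12\|1_{\Lambda^c}Te\|_1+\eta\|Te\|_1\qquad(e\in\mathcal H_{\rm M},\ Te\in\ell^1)\tag{2}$$
*holds for $s=1_\Lambda\operatorname{sgn}(Tf)$ and for every $s=1_{\{\gamma\}}$ with $\gamma\in\Lambda$. Then*
$$\|f^\star-f\|_{1,\Psi}\le16(|\Lambda|+1)\|1_{\Lambda^c}Tf\|_1.$$

*Proof* Put $e=f^\star-f$ and $a=\|1_{\Lambda^c}Te\|_1$. Summing (2) over the unit vectors gives $\|Te\|_1\le2(|\Lambda|+1)a$. For the sign sequence, (2) then gives $|\langle s,Te\rangle|\le3a/4$. By minimality,
$$\|Tf\|_1\ge\|Tf+Te\|_1\ge\|1_\Lambda Tf\|_1-\tfrac34a+a-\|1_{\Lambda^c}Tf\|_1.$$
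Hence $a\le8\|1_{\Lambda^c}Tf\|_1$. □

Throughout, $N=4^J$ is large. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$, uniformly in all indices. An event has *overwhelming probability* if its complement has negligible probability. We use a parameter $\delta>0$, chosen small in terms of $\varepsilon,\alpha,D$. We write $a\lessapprox b$ for $a\lesssim N^{C\delta}b$, where $C$ depends only on $D$.

We need Bernstein's inequality in Hilbert space [16]. If $Z_i$ are independent and centered, $\|Z_i\|\le b$, and $\sum\mathbb E\|Z_i\|^2\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge u\Big)\le2e^{-u^2/(2\sigma^2+2bu)}.$$
In particular, with overwhelming probability,
$$\Big\|\sum Z_i\Big\|\le(\sigma+b)\log^2N.\tag{3}$$

## 3 Inpainting of Videos via Universal Shearlet Systems

From now on $\mathcal H=L^2(\mathbb R^D)$ with $D=d+1\ge3$. Points are $z=(x,t)\in\mathbb R^d\times\mathbb R$, and frequencies are $\zeta=(\xi,\tau)$.

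### 3.1 The $D$-dimensional Shearlet System

Let $(\alpha_j)_j$ be a scaling sequence with $\alpha_j\to\alpha\in(0,2)$, and put
$$\lambda_j=4^j,\qquad n_j=2^{(2-\alpha_j)j}\in\mathbb N,\qquad L_j=n_j/\lambda_j=\lambda_j^{-\alpha/2+o(1)}.$$
We take the windows $\hat\Phi,W,\upsilon$ of [2], chosen real and smooth. They satisfy
$$\hat\Phi(\zeta)^2+\sum_{j\ge0}W(\zeta/\lambda_j)^2=1,\qquad\sum_{l\in\mathbb Z}\upsilon(u-l)^2=1.$$
They are supported in $|\zeta|_\infty\le\frac18$, in $\frac1{16}\le|\zeta|_\infty\le\frac12$ and in $[-1,1]$, respectively. Also $W=1$ for $\frac18\le|\zeta|_\infty\le\frac14$.

For $D\ge3$, the boundary elements of [2], which follow [9], contain factors such as $\upsilon(n_j\zeta_3/\max\{\zeta_1,\zeta_2\}-l)$. These are not differentiable across $\zeta_1=\zeta_2$, so we glue the pyramids differently. For $\nu=(j,i,l)$ with $1\le i\le D$, $l=(l_m)_{m\ne i}\in\mathbb Z^d$ and $|l|_\infty\le n_j$, set
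$$V_\nu(\zeta)=\prod_{m\ne i}\upsilon\Big(n_j\frac{\zeta_m}{\zeta_i}-l_m\Big),\qquad m_\nu(\zeta)=\frac{W(\zeta/\lambda_j)V_\nu(\zeta)}{\big(\sum_{i',l'}V_{(j,i',l')}(\zeta)^2\big)^{1/2}}.$$
The sum in the denominator lies between $1$ and $D$. Define the matrix $B_\nu$ by
$$(B_\nu\eta)_i=\lambda_j\eta_i,\qquad(B_\nu\eta)_m=L_j^{-1}(l_m\eta_i+\eta_m)\quad(m\neq i).$$
Its determinant is $|B_\nu|=\lambda_jL_j^{-d}$. Let $\theta_\nu$ be the unit vector in the direction of its $i$th column. We add a low-pass index at level $j=-1$, with $m_\nu=\hat\Phi$, $B_\nu=I$, $\lambda_j=n_j=L_j=1$, and any unit vector $\theta_\nu$.

**Definition 1** The system $\Psi$ consists of the functions $\psi_\gamma$, $\gamma=(\nu,k)$, $k\in\mathbb Z^D$, given by
$$\hat\psi_\gamma(\zeta)=|B_\nu|^{-1/2}m_\nu(\zeta)e^{-2\pi i\zeta\cdot z_\gamma},\qquad z_\gamma=B_\nu^{-T}k.$$

The elements with $|l|_\infty\le n_j-2$ coincide with those of [2]. Since $m_\nu\circ B_\nu$ is supported in $[-\frac12,\frac12]^D$, the function $\sum_k\langle u,\psi_{\nu,k}\rangle\psi_{\nu,k}$ has Fourier transform $m_\nu^2\hat u$. As $\sum m_\nu^2=1$, the system is a Parseval frame.

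The functions $m_\nu\circ B_\nu$ are bounded in every $C^q$. Indeed, the $V_{\nu'}$ of level $j$ are homogeneous of degree zero with $q$th angular derivatives $O(n_j^q)$, while $B_\nu$ contracts angles by a factor $O(1/n_j)$ on the support. With $\Theta_\nu=\operatorname{supp}m_\nu$, this gives the following properties.

**(S1)** For $j\ge0$ and $\zeta\in\Theta_\nu$, we have $|\zeta|\asymp\lambda_j$ and $\operatorname{dist}(\zeta,\mathbb R\theta_\nu)\lesssim1/L_j$. A cap of radius $1/n_j$ contains $O(1)$ of the directions $\theta_\nu$ of level $j$.

**(S2)** We have $\psi_\gamma(z)=|B_\nu|^{1/2}\psi^\nu(B_\nu^T(z-z_\gamma))$, with $\psi^\nu$ in a bounded subset of $\mathcal S(\mathbb R^D)$. Moreover,
$$|B_\nu^Tz|\asymp\lambda_j|z\cdot\theta_\nu|+|z|/L_j.$$
In particular, $\sum_k|\psi_{\nu,k}|\lesssim|B_\nu|^{1/2}$ and $\|\psi_\gamma\|_1\lesssim|B_\nu|^{-1/2}$.

Call a function $u=u_N$ *tame* if each of its Schwartz seminorms is bounded by a power of $N$. The coefficients of a Schwartz function decay rapidly in $\lambda_j$ and $|z_\gamma|$. Hence $\sum_\gamma|\langle u,\psi_\gamma\rangle|^{1/2}\le N^C$ for tame $u$, and we obtain:

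**(S3)** Any family of uniformly negligible coefficients of a tame function has negligible $\ell^1$ norm.

### 3.2 The Video Model

Fix finitely many differential operators $P_i$ whose coefficients are smooth and bounded together with all their derivatives. We assume that each is uniformly strictly hyperbolic. That is, its principal symbol is
$$\mathfrak p(z,\zeta)=\prod_{r=1}^m(\tau-a_r(z,\xi)),\qquad a_r\in\mathbb R,\qquad|a_r-a_{r'}|\gtrsim|\xi|\quad(r\ne r').$$
Let $U=(-1,1)^D$. Fix a window $w\in C_c^\infty(U)$ and a real filter $F\in C_c^\infty(\{|\xi|<1\})$ with $F=1$ on $|\xi|\le\frac12$.

**Definition 2** A *video of resolution $N$* is a function $f_N$ with
$$\hat f_N(\xi,\tau)=F(\xi/N)\hat f(\xi,\tau),\qquad f=w\sum_if_i.$$
Here each $f_i$ is a complex measure on $U$ with $P_if_i=0$ and total variation at most a fixed constant. The $f_i$ may depend on $N$.

Implicit constants may depend on the fixed data, but not on $N$ or on the $f_i$. The main example is $P=\partial_t+v(x,t)\cdot\nabla_x$, with solution $g(X_t^{-1}x)$, where $X_t$ is the flow of $v$ and $g$ is any integrable picture. Another is the wave operator $\partial_t^2-c(x)^2\Delta_x$. In examples, we specify coefficients only on $U$.

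Let $\varrho(z,\zeta)$ be the minimum of $|\tau-a_r(z,\xi)|$ over all roots of all the $P_i$. Homogeneity and the implicit function theorem give
$$\varrho(z,s\zeta)=|s|\varrho(z,\zeta),\qquad|\varrho(z,\zeta)-\varrho(z',\zeta')|\lesssim|z-z'||\zeta|+|\zeta-\zeta'|.\tag{4}$$
Also $\varrho\ge|\tau|-C|\xi|$, and
$$\{\tau:\varrho(z,\xi,\tau)\le a\}\text{ is a union of }O(1)\text{ intervals of length }2a.\tag{5}$$

The next lemma is a quantitative form of standard microlocal elliptic regularity. See [3] for the related interaction between curvelets and hyperbolic equations.

**Lemma 2** *Let $|\zeta|\asymp\lambda\ge1$, $1\le\Delta\lesssim\lambda$ and $\lambda^{-1}\le R\le1$. Suppose that $|\partial^\kappa b|\le C_\kappa R^{-|\kappa|}$ on $U$ for all $\kappa$, and that $\varrho(\cdot,\zeta)\gtrsim\Delta$ on $\operatorname{supp}b$. Then, for every $A$,*
$$|\widehat{bf}(\zeta)|\le C_A\Big(\frac1{R\Delta}+\frac\lambda{\Delta^2}\Big)^A.$$

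*Proof* Consider one operator $P_i$, of order $m$. All but at most one of the factors of $\mathfrak p$ have modulus $\gtrsim\lambda$, so $|\mathfrak p|\gtrsim\lambda^{m-1}\Delta$ on $\operatorname{supp}b$. With $s=\max\{1/R,\lambda/\Delta\}\le\lambda$, it follows that
$$|\partial_z^\kappa(1/\mathfrak p)|\lesssim(\lambda^{m-1}\Delta)^{-1}s^{|\kappa|}.$$
The transpose satisfies
$${}^tP_i(e^{-2\pi iz\cdot\zeta}u)=e^{-2\pi iz\cdot\zeta}\big((2\pi i)^m\mathfrak pu+Eu\big).$$
The coefficient of $\partial^\kappa$ in $E$ is $O(\lambda^{m-\max\{1,|\kappa|\}})$, together with its derivatives. Since $P_if_i=0$, the integral $\int e^{-2\pi iz\cdot\zeta}u\,df_i$ is unchanged when $u$ is replaced by $-(2\pi i)^{-m}E(u/\mathfrak p)$. This replacement improves bounds of the form $|\partial^\kappa u|\lesssim s^{|\kappa|}$ by the factor $s/\Delta$. Start with $u=bw$ and iterate. □

Put $R_j=\lambda_j^{\delta-\alpha/2}$ and $\Delta_j=\lambda_j^{\beta+3\delta}$, where $\beta+3\delta<1$. Both $\lambda_jR_j$ and $1/L_j$ are $O(\lambda_j^{-2\delta}\Delta_j)$. For $j\ge0$, (4) and (S1) therefore give
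$$\varrho(z,\zeta)=|\zeta|\varrho(z_\gamma,\theta_\nu)+O(\lambda_j^{-2\delta}\Delta_j)\tag{6}$$
whenever $|z-z_\gamma|\lesssim R_j$ and $\zeta\in\Theta_\nu\cup\{\lambda_j\theta_\nu\}$.

Choose $C_0\ge1$ so that $\varrho\gtrsim|\zeta|$ whenever $|\xi|\le N$ and $|\zeta|\ge C_0N/16$. Our cluster is $\Lambda=\Lambda^0\cup\Lambda^1$, where
$$\begin{aligned}\Lambda^0&=\{\gamma:\ |z_\gamma|\le N,\ \lambda_j\le N^\delta\},\\ \Lambda^1&=\{\gamma:\ |z_\gamma|\le N,\ N^\delta<\lambda_j\le C_0N,\ \lambda_j\varrho(z_\gamma,\theta_\nu)\le\Delta_j\}.\end{aligned}$$
Note that $|\Lambda|\le N^C$.

**Proposition 1** *Every video $f_N$ is tame, and $\|1_{\Lambda^c}Tf_N\|_1$ is negligible.*

*Proof* Apply Lemma 2 with $b$ a monomial, $R=1$ and $\Delta=|\zeta|$. It shows that $\hat f_N$ and its derivatives are $O(|\zeta|^{-A})$ for $|\zeta|\ge C_0N/16$. Thus $f_N$ is tame, and its coefficients with $\lambda_j>C_0N$ are negligible.

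For $\lambda_j\le C_0N$, write $\langle f_N,\psi_\gamma\rangle=\langle f,\tilde\psi_\gamma\rangle$, where $\tilde\psi_\gamma$ has Fourier transform $F(\xi/N)\hat\psi_\gamma$. This function also satisfies (S2), so the coefficient is negligible if $|z_\gamma|>N$.

For the remaining $\gamma\notin\Lambda$, we have $\lambda_j>N^\delta$. Take a cutoff $b$ adapted to the ball of radius $2R_j$ about $z_\gamma$, equal to one on the ball of radius $R_j$. Then $(1-b)\tilde\psi_\gamma$ is negligible. By (6) and Lemma 2, $\widehat{bf}$ is negligible on $\Theta_\nu$. Now apply (S3). □

### 3.3 Shearlet Inpainting of Missing Frames

In this subsection $\mathcal H_{\rm M}=L^2(\{|t-t_0|\le h\})$. We first estimate the cluster coherence of [13], replacing the indicator of the mask by smooth cutoffs that depend on the level.

**Lemma 3** *If $h\le N^{-\beta-\varepsilon}$, then $\|1_\Lambda Te\|_1\le o(1)\|Te\|_1$, uniformly in $t_0$ and $e\in\mathcal H_{\rm M}$.*

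*Proof* We may assume $\varepsilon<1-\beta$. Let $0\le b\le1$ be smooth, supported in $[-2,2]$, and equal to one on $[-1,1]$. Put $b_\gamma(t)=b((t-t_0)/h_\gamma)$, where $h_\gamma=N^{-1/2}$ on $\Lambda^0$ and $h_\gamma=\lambda_j^{-\beta-\varepsilon/2}$ on $\Lambda^1$. Since $h_\gamma\ge h$, we have $\langle e,\psi_\gamma\rangle=\langle e,b_\gamma\psi_\gamma\rangle$. After expanding $e$ in the frame, it suffices to prove
$$\sup_{\gamma'}\sum_{\gamma\in\Lambda}|\langle b_\gamma\psi_\gamma,\psi_{\gamma'}\rangle|\to0.$$

We have $\sum_{\Lambda^0}|\psi_\gamma|\lessapprox1$. Cauchy–Schwarz with the weight $(1+|z-z_{\gamma'}|)^D$ gives $\int b_\gamma|\psi_{\gamma'}|\lesssim h_\gamma^{1/2}$. Thus $\Lambda^0$ contributes $\lessapprox N^{-1/4}$.

Let $\gamma\in\Lambda^1$. By (6), $|\xi|\asymp\lambda_j$ on $\Theta_\nu$. The $L^1$ norm of $\hat b_\gamma$ outside $[-\lambda_j,\lambda_j]$ is negligible. A term is therefore negligible unless there are $(\xi,\tau)\in\Theta_\nu$ and $(\xi,\tau')\in\Theta_{\nu'}$ with $|\tau-\tau'|\le\lambda_j$. This has three consequences:

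- $|j-j'|\lesssim1$;
- the spatial part of $\theta_{\nu'}$ has length $\asymp1$;
- $\theta_\nu$ lies within $\lambda_j^{o(1)}/n_j$ of the great circle through $\theta_{\nu'}$ and the $\tau$-axis.

By (S2), we may also assume $|z_\gamma-z_{\gamma'}|\le R_j$. Then $\varrho(z_{\gamma'},\theta_\nu)\lesssim\Delta_j/\lambda_j$, which by (5) selects $O(1)$ arcs of length $O(\Delta_j/\lambda_j)$ on that circle. At most $\lambda_j^{o(1)}L_j\Delta_j$ indices $\nu$ remain.

The second consequence and (S2) give $\int|\psi_{\gamma'}(x,t)|\,dx\lesssim|B_{\nu'}|^{-1/2}/L_{j'}$. Each $\nu$, summed over its translates, thus contributes at most
$$C|B_\nu|^{1/2}\int b_\gamma|\psi_{\gamma'}|\le\lambda_j^{o(1)}h_\gamma/L_j.$$
The total is $\lambda_j^{3\delta-\varepsilon/2+o(1)}$, which tends to zero because $\lambda_j>N^\delta$. □

For the converse we use a grating deformed by a shear flow. Let $w$ be supported in $[-\frac14,\frac14]^D$ with $w(0)\ne0$, and put
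$$N'=3N/16,\qquad f=w\,e^{2\pi iN'(x_2-tx_1)}.\tag{7}$$
The corresponding operator is $\partial_t+x_1\partial_{x_2}$.

**Lemma 4** *Let $f$ be given by (7), and let $N^{-\beta+\varepsilon}\le h\le1$. There are $t_0$ and $e\in\mathcal H_{\rm M}$ with*
$$\|f_N-e\|_{1,\Psi}\le(1-ch)\|f_N\|_{1,\Psi},$$
*where $c>0$ is independent of $N$ and $h$.*

*Proof* By nonstationary phase, $\hat f$ is negligible in $L^2$ outside the $N/100$-neighborhood of
$$\{N'(-t,1,0,\dots,0,-x_1):\ |t|,|x_1|\le\tfrac14\}.$$
On this neighborhood $W(\zeta/N)=F(\xi/N)=1$, and $|\zeta_m|\le\xi_2/3$ for $m\ne2$. Hence $c_\gamma=\langle f_N,\psi_\gamma\rangle$ is negligible outside
$$\Gamma_0=\{\gamma:\ \nu=(J,2,l),\ |l|_\infty\le n_J/2,\ |z_\gamma|_\infty\le1\}.$$

Assign a time $t_\gamma$ to each index. If $\alpha\ge1$, it is the last coordinate of $z_\gamma$. If $\alpha<1$, it is $-\theta_{\nu,1}/\theta_{\nu,2}$, or $\infty$ when the denominator vanishes. Put $\sigma=N^{-\beta+\varepsilon/2}$. Note that $L_J=N^{-\beta+o(1)}$ in the first case and $1/n_J=N^{-\beta+o(1)}$ in the second. For $\gamma\in\Gamma_0$, (S1) and (S2) give
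$$\sum_{\gamma'}|\langle\psi_\gamma,\psi_{\gamma'}\rangle|\le N^{o(1)},$$
and the terms with $|t_\gamma-t_{\gamma'}|>\sigma$ are negligible.

Let $\mathfrak m(r)$ be the sum of $|c_\gamma|$ over $\gamma\in\Gamma_0$ with $|t_\gamma-t_0|\le r$. Choose $t_0$ so that $\mathfrak m(h/4)\gtrsim h\|f_N\|_{1,\Psi}\gtrsim h$. Since $\mathfrak m\le N^C$ and $h/\sigma\ge N^{\varepsilon/2}$, some $r\in[h/4,h/2]$ satisfies
$$\mathfrak m(r+2\sigma)\le(1+N^{-\varepsilon/3})\,\mathfrak m(r).$$
Let $u=\sum c_\gamma\psi_\gamma$, summed over the indices counted in $\mathfrak m(r)$. Up to negligible errors, the coefficients of $f_N-u$ with $|t_{\gamma'}-t_0|>r+\sigma$ equal $c_{\gamma'}$. The other coefficients come only from $\gamma\in\Gamma_0$ with $r<|t_\gamma-t_0|\le r+2\sigma$. By (S3),
$$\|f_N-u\|_{1,\Psi}\le\|f_N\|_{1,\Psi}-(1-o(1))\,\mathfrak m(r).$$

We claim that $u$ is negligible in $L^2(\{|t-t_0|\ge3h/4\})$. For $\alpha\ge1$ this follows from (S2). For $\alpha<1$, summing over translates and over the shears other than $l_1$ shows that, up to a negligible error,
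$$\hat u=\chi(\xi_1/\xi_2)\hat f,\qquad0\le\chi\le1,\qquad\operatorname{supp}\chi\subset\{y:|y+t_0|\le r+1/n_J\}.$$
This multiplier acts on each frame separately. The spatial Fourier transform of $f(\cdot,t)$ is that of $w(\cdot,t)$ translated by $N'(-t,1,0,\dots,0)$. For $|t|\le\frac14$ and $|t-t_0|\ge3h/4$, this point has distance $\gtrsim Nh\ge N^{1-\beta}$ from the support of the multiplier. The claim follows.

Take $e=b(t)u$, where $b$ is a cutoff adapted to the gap and equal to one for $|t-t_0|\le3h/4$. By (S3), $\|u-e\|_{1,\Psi}$ is negligible. □

**Theorem 1** *Let $D\ge3$ and $\alpha_j\to\alpha\in(0,2)$, and let $\Psi$ be the system of Definition 1. Suppose that the frames $|t-t_0|\le h$ are missing, and let $\varepsilon>0$.*

*(i) If $h\le N^{-\beta-\varepsilon}$, then for every video $f_N$ of Definition 2, every $t_0$ and every $A$,*
$$\|f_N^\star-f_N\|_{1,\Psi}\le C_AN^{-A}.$$

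*(ii) If $N^{-\beta+\varepsilon}\le h\le1$ and $N$ is large, then for the video (7) there is a position $t_0$ such that*
$$\|f_N^\star-f_N\|_{1,\Psi}\ge ch\,\|f_N\|_{1,\Psi}.$$

*Proof* Lemma 3 gives (2) with $\eta=0$, so (i) follows from Lemma 1 and Proposition 1. Part (ii) follows from Lemma 4 and the triangle inequality. □

The relative error in (ii) is of the order of the fraction of time that is missing.

## 4 Inpainting from Randomly Observed Voxels

Let $M=C_1N$, where $C_1\ge2C_0$ is fixed. Let $\varphi$ be the tensor product Meyer scaling function. Its integer translates are orthonormal, $0\le\hat\varphi\le1$, $\hat\varphi=1$ on $[-\frac13,\frac13]^D$, and $\operatorname{supp}\hat\varphi\subset[-\frac23,\frac23]^D$. The *voxel values* of $u$ are
$$(Su)(k)=\langle u,\varphi_k\rangle,\qquad\varphi_k=M^{D/2}\varphi(M\cdot-k),\qquad k\in\mathbb Z^D.$$
If $u$ is spanned by elements of the cluster, then $S^*Su=u$ and $(Su)(k)=M^{-D/2}u(k/M)$.

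Let $\Omega\subset\mathbb Z^D$ contain each point independently with probability $p$. We observe $Sf_N$ on $\Omega$, so that
$$\mathcal H_{\rm M}=\{e:\ Se=0\text{ on }\Omega\}.$$
Put $K=\lceil N^{1-\alpha/2}\rceil$, which is essentially the length in voxels of the finest relevant shearlets.

### 4.1 The Construction of a Dual Certificate

Throughout this subsection $1\le\alpha<2$, so $K\asymp N^{1-\beta}$. We measure sequences on $\mathbb Z^D$ by
$$\|c\|_X^2=\sup_{k_0\in\mathbb Z^D}\ \max_{r=1,\dots,K}\ r^{-2}\sum_{|k-k_0|\le r}|c_k|^2.$$
Clearly $\|c\|_\infty\le\|c\|_X$.

**Lemma 5** *If $s$ is supported in $\Lambda$ and $\|s\|_\infty\le1$, then $\|ST^*s\|_X\lessapprox K^{d/2-1}$.*

*Proof* The part coming from $\Lambda^0$ is pointwise $\lessapprox M^{-D/2}$, so its $X$-norm is $\lessapprox1$. There are $O(\log N)$ other levels. Fix one of them, fix a ball $|k-k_0|\le r$, and put $z_0=k_0/M$.

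By (S2), the only elements that matter on this ball satisfy
$$|z_\gamma-z_0|\le R_j,\qquad|(z_\gamma-z_0)\cdot\theta_\nu|\le N^\delta r/\lambda_j.$$
There are $\lessapprox r$ such translates for each $\nu$. By (6), their directions satisfy $\varrho(z_0,\theta_\nu)\lessapprox1/n_j$. By (4), (5) and (S1), this leaves $\lessapprox n_j^{d-1}\lessapprox K^{d-1}$ directions. The corresponding part $u$ of $T^*s$ therefore has $\|u\|_2^2\lessapprox rK^{d-1}$.

The spectrum of $u$ lies in $\{\varrho(z_0,\zeta)\lesssim\Delta_j\}$. By (5) and Cauchy–Schwarz in $\tau$,
$$\|u(\cdot,t)\|_2^2\lesssim\Delta_j\|u\|_2^2\qquad\text{for every }t.$$
By the sampling theorem, the sum of $|Su|^2$ over one time slice equals $M^{-1}\|u(\cdot,t)\|_2^2$. The ball meets $O(r)$ slices, and $\Delta_j/M\lessapprox1/K$. The sum over the ball is thus $\lessapprox r^2K^{d-2}$. □

Partition $\mathbb Z^D$ into cubes $Q$ of side $K$. Given $c$ with $\|c\|_X\le1$, let $\mu_Q$ be the measure with mass $|c_k|^2$ at each $k\in Q$, and put
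$$G_Q(\omega)=|\omega|\sup_{s\in\mathbb R}\mu_Q\{k:\ |k\cdot\omega-s|\le1\}.$$
This measures how much mass can lie in a slab normal to $\omega$. The next lemma localizes to caps the classical Fourier argument for projections of measures of dimension greater than two; compare [6] and [15, Ch. 4].

**Lemma 6** *For $r\ge1$, the mean of $G_Q^2$ over any cap of radius $1/r$ in the unit sphere is $\lesssim r^2K^2\log^2K$.*

*Proof* The measure $\mu=\mu_Q$ has total mass $\lesssim K^2$, and every ball of radius $R\ge1$ has mass $\lesssim R^2$. Majorizing $1_{[-1,1]}$ by a nonnegative function with spectrum in $[-1,1]$ gives
$$G_Q(\theta)\lesssim\int_0^1|\hat\mu(u\theta)|\,du\lesssim K+\sum_{\substack{1\le\rho\le K\\ \rho\text{ dyadic}}}\int_{1/(2\rho)}^{1/\rho}|\hat\mu(u\theta)|\,du.$$
As $\theta$ ranges over the cap, the points $u\theta$ in one term fill a sector. This sector lies in a box $\Pi$ of comparable volume, centered at the origin, with one side $\asymp1/\rho$ and $d$ sides $\asymp1/(r\rho)$.

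Choose $\eta\ge1_\Pi$ with $|\hat\eta|\lesssim|\Pi|$ and with $\hat\eta$ supported in the ball of radius $r\rho$. Then
$$\int_\Pi|\hat\mu|^2\le\iint\hat\eta(k-k')\,d\mu(k)\,d\mu(k')\lesssim|\Pi|K^2(r\rho)^2.$$
By Cauchy–Schwarz in $u$, the mean square of each term is $\lesssim\rho^{-2}K^2(r\rho)^2=r^2K^2$. There are $O(\log K)$ terms. □

Let $z_Q$ be the center of $Q/M$. The *exceptional frequencies* of $Q$ are
$$E_Q=\{\omega\in[-1,1]^D:\ G_Q(\omega)>K^{4/3}\ \text{ or }\ \varrho(z_Q,\omega)\le N^{4\delta}/K\}.$$

**Lemma 7** *There is a sequence $a_Q$ supported in $|k|\le N^\delta K$ whose Fourier series satisfies $0\le\hat a_Q\le1$, such that $1-\hat a_Q$ is negligible on $E_Q$ and*
$$\|a_Q\|_2^2\lessapprox K^{-2/3},\qquad\|a_Q\|_X\lessapprox K^{-2/3}.$$

*Proof* Let $E^+$ be the $1/K$-neighborhood of $E_Q$. Suppose that $2/K\le|\omega|\lesssim1$ and $|\omega-\omega'|\le1/K$. Within $Q$, a slab for $\omega$ is covered by $O(1)$ slabs for $\omega'$. Each of these is covered by $O(1/|\omega'|)$ parallel slabs of unit thickness. Thus $G_Q(\omega)\lesssim G_Q(\omega'/|\omega'|)$. Together with (4), which also handles $|\omega|\le2/K$, this gives
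$$E^+\subset\{\varrho(z_Q,\omega)\lesssim N^{4\delta}/K\}\cup\{G_Q(\omega/|\omega|)\gtrsim K^{4/3}\}.$$

Consider a ball of radius $1/r$ that meets $E^+$, where $1\le r\le K$. By (5), the first set has density $\lessapprox r/K$ in it. In polar coordinates, the ball lies in a set of comparable volume that is the product of an interval with either a cap of radius $\gtrsim1/r$ or the whole sphere. By Lemma 6 and Chebyshev's inequality, the second set has density $\lessapprox r^2K^{-2/3}$. Since $E^+$ is bounded, the periodic set $\tilde E=E^++\mathbb Z^D$ has density $\lessapprox r^2K^{-2/3}$ in every ball of radius $1/r$. In particular, its measure in $\mathbb T^D$ is $\lessapprox K^{-2/3}$.

Choose a smooth $\chi$ supported in the unit ball, with $\hat\chi\ge0$ and $\chi(0)=1$. Let $a_Q$ be the sequence with Fourier series $1_{\tilde E}$, multiplied by $\chi(k/(N^\delta K))$. Then $\hat a_Q$ is the convolution of $1_{\tilde E}$ with a Schwartz probability density of width $1/(N^\delta K)$. This proves every assertion except the last.

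For a ball $\mathcal B\subset\mathbb Z^D$ of radius $r\le K$, take a modulated bump $\eta$ supported in $|\omega|\le1/(10r)$, with $|\eta|\lesssim r^D$, whose Fourier coefficients have modulus at least one on $\mathcal B$. With norms taken on $\mathbb T^D$,
$$\sum_{\mathcal B}|a_Q|^2\le\|1_{\tilde E}*\eta\|_2^2\le\|1_{\tilde E}*\eta\|_1\|1_{\tilde E}*\eta\|_\infty\lessapprox K^{-2/3}\cdot r^2K^{-2/3}.\qquad\square$$

We now split the sampling noise into a part with small shearlet coefficients and a part with smaller $X$-norm.

**Proposition 2** *Let $\Omega'$ contain each point independently with probability $q$, and suppose that $\vartheta=K^{-2/3}/q\le1$. Let $c$ be a fixed sequence supported in $|k|\le N^3$, with $\|c\|_X\le1$. With overwhelming probability, there are $c^+$ and $y\in\ell^2(\Gamma)$ such that:*

*(a) $\langle c,Se\rangle=\langle c^+,Se\rangle+\langle y,Te\rangle$ whenever $Se=0$ on $\Omega'$;*

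*(b) $\|c^+\|_X\lessapprox\vartheta^{1/2}$, and $c^+$ is supported within distance $N^\delta K$ of $\operatorname{supp}c$;*

*(c) $\|y\|_\infty\lessapprox\vartheta^{1/2}K^{1-d/2}$, and $y$ is negligible on $\Lambda$.*

*Proof* Define
$$\tilde c=(1-q^{-1}1_{\Omega'})c,\qquad c^+=\sum_Qa_Q*(1_Q\tilde c),\qquad y=TS^*(\tilde c-c^+).$$
Then (a) and the support assertion hold. The $\tilde c_k$ are independent and centered, with $|\tilde c_k|\le1/q$ and $\mathbb E|\tilde c_k|^2\le|c_k|^2/q$.

*Proof of (b).* Fix a ball $\mathcal B$ of radius $r\le K$. Write $1_{\mathcal B}c^+=\sum Z_k$, where $Z_k=\tilde c_k1_{\mathcal B}\,a_Q(\cdot-k)$ for $k\in Q$. Only $\lessapprox1$ cubes contribute. By Lemma 7, $\|Z_k\|_2\lessapprox\vartheta r$, and
$$\sum_k\mathbb E\|Z_k\|_2^2\le\frac1q\sum_Q\sum_m|a_Q(m)|^2\sum_{k\in Q\cap(\mathcal B-m)}|c_k|^2\lessapprox\vartheta r^2.$$
Apply (3) and take a union bound over the polynomially many relevant balls.

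*Proof of (c).* The sequence $S\psi_\gamma$ is the restriction to $\mathbb Z^D$ of the function $g_\gamma$ with
$$\hat g_\gamma(\omega)=M^{D/2}\hat\varphi(\omega)\hat\psi_\gamma(M\omega).$$
We have $\|g_\gamma\|_2\le1$, and $g_\gamma=0$ unless $\lambda_j\lesssim N$. The rescaled function $M^{D/2}g_\gamma(M\cdot)$ satisfies (S2). Define $v_{Q,\gamma}$ by $\hat v_{Q,\gamma}=(1-\hat a_Q)\hat g_\gamma$. Then
$$y_\gamma=\sum_Q\sum_{k\in Q}\tilde c_k\,\overline{v_{Q,\gamma}(k)}.\tag{8}$$
This is negligible if $|z_\gamma|>N^3$, so only polynomially many $\gamma$ need to be considered.

If $\operatorname{supp}\hat g_\gamma\subset E_Q$, then $v_{Q,\gamma}$ is negligible. This inclusion holds for all $Q$ when $\lambda_j\le N^\delta$. For $\gamma\in\Lambda^1$, it holds whenever $|z_Q-z_\gamma|\le CR_j$, because (6) gives
$$\varrho(z_Q,\omega)\lesssim\Delta_j/M\lesssim N^{3\delta}/K.$$
On the remaining cubes, $v_{Q,\gamma}$ is negligible by (S2) if $C$ is large, since $N^\delta K/M\lesssim R_j$. Hence $y$ is negligible on $\Lambda$.

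Now let $\gamma$ be arbitrary, and consider a cube for which there is $\omega\in\operatorname{supp}\hat g_\gamma\setminus E_Q$. Then $G_Q(\omega)\le K^{4/3}$ and $|\omega|\ge1/K$. By (S1), the spectrum of $v=v_{Q,\gamma}$ lies in a cylinder with axis $\mathbb R\omega$, length $O(|\omega|)$ and radius $1/K'$, where $K'=N^{-\delta}K$. Consequently $v=v*\eta$, where
$$|\eta(z)|\le C_A|\omega|K'^{-d}\big(1+|\omega\cdot z|+|z^\perp|/K'\big)^{-A}$$
and $z^\perp$ is the component of $z$ orthogonal to $\omega$. It follows that $|v|^2\lesssim|v|^2*|\eta|$. Summing over parallel slabs gives, for every $z$,
$$\sum_{k\in Q}|c_k|^2|\eta(k-z)|\lesssim K'^{-d}G_Q(\omega).$$
Let $Q^*$ and $Q^{**}$ be the neighborhoods of $Q$ of radii $N^\delta K$ and $2N^\delta K$. Up to a negligible term,
$$\sum_{k\in Q}|c_k|^2|v(k)|^2\lessapprox K^{4/3-d}\int_{Q^*}|v|^2\le K^{4/3-d}\int_{Q^{**}}|g_\gamma|^2.$$
The last step uses the support of $a_Q$ and $|1-\hat a_Q|\le1$.

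The sets $Q^{**}$ have overlap $\lessapprox1$. The variance of (8) is therefore $\lessapprox q^{-1}K^{4/3-d}=\vartheta K^{2-d}$. Each summand is at most
$$q^{-1}|\operatorname{supp}\hat g_\gamma|^{1/2}\lessapprox q^{-1}K^{-d/2}\le\vartheta K^{1-d/2}.$$
Inequality (3) and a union bound finish the proof. □

### 4.2 A Specific Video Model

We return to $\alpha\in(0,2)$. Write $x=(x_1,x')$ with $x'\in\mathbb R^{d-1}$. With $w$ and $N'$ as in (7), let
$$f=w\,e^{2\pi iN'(x_1-t^2/2)}\,\delta_0(x').\tag{9}$$
This is a thin dashed line whose dashes accelerate along it. The corresponding operator is $\partial_t+t\partial_{x_1}$. When the samples are sparse, they can be interpolated by a slowly varying function on the plane swept out by the line, and this has smaller norm than the dashes.

**Lemma 8** *Let $0<\varepsilon<1-\beta$ and $p=N^{-2(1-\beta)/3-\varepsilon}$. For the video (9), there is a random $g$ with $Sg=Sf_N$ on $\Omega$ and*
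$$\|Tf_N\|_\infty\ \mathbb E\|g\|_{1,\Psi}\lessapprox N^{-3\varepsilon/4}\|f_N\|_2^2.$$

*Proof* *Step 1: the coefficients of $f_N$.* The transform $\hat f$ depends only on $(\xi_1,\tau)$. In these variables it has $L^2$ norm $\asymp1$, and it is negligible outside $|\xi_1-N'|\le N'/2$, $|\tau|\le N'$. Hence $\|f_N\|_2^2\asymp N^{d-1}$, and a coefficient is negligible unless $\lambda_j\asymp N$ and $|\theta_{\nu,1}|\gtrsim1$.

For such an index, substitute $x_1=y+vt$, where $v=-\theta_{\nu,D}/\theta_{\nu,1}$. With $\tilde\psi_\gamma$ as in Proposition 1,
$$\langle f_N,\psi_\gamma\rangle=\iint e^{2\pi iN'(y+vt-t^2/2)}\,\big(w\overline{\tilde\psi_\gamma}\big)(y+vt,0,t)\,dt\,dy.$$
Along each line of integration, $z\cdot\theta_\nu$ is constant. By (S2), the amplitude has supremum and total variation in $t$ at most $C|B_\nu|^{1/2}(1+N|y-y_0|)^{-2}$, for some $y_0$. Its $L^1$ norm in $t$ is at most a constant times $L_j$ times this bound. We use either the trivial estimate or van der Corput's second derivative estimate, and obtain
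$$\|Tf_N\|_\infty\lessapprox N^{D/2-1}K^{-d/2}\min\{K/N,N^{-1/2}\}\asymp N^{D/2-2}K^{(1-d)/2}N^{(1-\beta)/2}.\tag{10}$$

*Step 2: interpolation.* Put $c=Sf_N$ and write $k=(k_1,k',k_D)$. Then
$$|c_k|\le C_AN^{D/2-2}(1+|k'|)^{-A},$$
and the sum of $|c_k|$ over $|k|_\infty>M$ is negligible. We match the observed values with $|k|_\infty>M$ by the terms $c_k\varphi_k$. Their total cost is negligible, because $\|\varphi_k\|_{1,\Psi}\le N^C$ by (S2).

Call a set $\{k'=\text{const}\}$ a *plane*. For $k\in\Omega$ with $|k|_\infty\le M$, let $\rho_k$ be the largest power of two in $[1,p^{-1/2}]$ such that all other points of $\Omega$ in its plane are at $\ell^\infty$-distance at least $\rho_k$. Then
$$\mathbb P(k\in\Omega,\ \rho_k=\rho)\lesssim p^2\rho^2,$$
since either another observed point lies within $2\rho$, or $p\rho^2\ge\frac14$.

Fix $b\in C_c^\infty((-\frac12,\frac12)^2)$ with $b(0)=1$. On the plane of $k$, place the sequence
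$$m\mapsto c_k\,b\Big(\frac{m_1-k_1}{\rho_k},\frac{m_D-k_D}{\rho_k}\Big).$$
It equals $c_k$ at $k$ and vanishes at all other points of $\Omega$. Let $c^{\rho,k'}$ be the sum of the bumps of width $\rho$ in the plane $k'$. Their supports are disjoint, so
$$\mathbb E\|c^{\rho,k'}\|_2\lesssim p\rho^2N^{D/2-1}(1+|k'|)^{-A}.\tag{11}$$
Let $g$ be the sum of all $S^*c^{\rho,k'}$ and of the negligible terms above. Since $SS^*=I$, it has the required samples.

*Step 3: the cost of interpolation.* We claim that
$$\|S^*c^{\rho,k'}\|_{1,\Psi}\lessapprox NK^{(d-1)/2}\rho^{-3/2}\|c^{\rho,k'}\|_2.\tag{12}$$
Normalize $u=S^*c^{\rho,k'}$ so that $\|u\|_2=1$. It is tame, and only levels with $\lambda_j\lesssim N$ occur. It is the product of a function of $(x_1,t)$ and a Meyer scaling function of width $1/M$ in $x'$. The sum of its squared coefficients at level $j$ is therefore $\lesssim(\lambda_j/N)^{d-1}\lesssim\lambda_j/N$.

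By Poisson summation, $\hat u$ is negligible outside $|\xi_1|+|\tau|\lesssim N^{1+\delta}/\rho$. Put $a=N^{1+\delta}/(\rho\lambda_j)$. Since $\rho\le p^{-1/2}\le K$, we have $a\gtrsim1/n_j$. Only directions with $|\theta_{\nu,1}|+|\theta_{\nu,D}|\lesssim a$ matter, and there are $O(n_j^da^2)$ of them.

In space, $u$ is negligible outside the $N^{\delta-1}$-neighborhood of a bounded square in $\{x'=k'/M\}$. Cover this square by $O(L_j^{-2})$ squares of side $L_j$. For a relevant direction, $B_\nu^T$ maps each of them into a box with $d$ sides $O(1)$ and one side $O(n_ja)$. The number of nonnegligible coefficients at level $j$ is thus
$$\lessapprox n_j^da^2\cdot L_j^{-2}n_ja\lessapprox K^{d-1}N^3\rho^{-3}/\lambda_j.$$
Cauchy–Schwarz at each level, together with (S3), proves (12).

Combining (11) and (12), and summing over $k'$ and $\rho\le p^{-1/2}$, gives
$$\mathbb E\|g\|_{1,\Psi}\lessapprox N^{D/2}K^{(d-1)/2}p^{3/4}.$$
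Multiplication by (10) yields $N^{d-1}N^{(1-\beta)/2}p^{3/4}=N^{d-1-3\varepsilon/4}$. □

### 4.3 The Sampling Threshold

**Theorem 2** *Let $D\ge3$ and $\alpha_j\to\alpha$, and let $\Psi$ be the system of Definition 1. Suppose that each voxel value $(Sf_N)(k)$ is observed independently with probability $p$, and let $\varepsilon>0$.*

*(i) Let $1\le\alpha<2$ and $p\ge N^{-2(1-\beta)/3+\varepsilon}$. For every fixed video $f_N$ of Definition 2 and every $A$, with probability at least $1-C_AN^{-A}$,*
$$\|f_N^\star-f_N\|_{1,\Psi}\le C_AN^{-A}.$$

*(ii) Let $0<\alpha<2$ and $p\le N^{-2(1-\beta)/3-\varepsilon}$. For the video (9), with probability tending to one,*
$$\frac{\|f_N^\star-f_N\|_{1,\Psi}}{\|f_N\|_{1,\Psi}}\ge1-o(1),\qquad\frac{\|f_N^\star-f_N\|_2}{\|f_N\|_2}\ge1-o(1).$$

*Proof* (i) Put $\ell=\lceil\log N\rceil$ and $q=p/\ell$. We may couple $\Omega$ with independent random sets $\Omega_0,\dots,\Omega_{\ell-1}\subset\Omega$, each of density $q$. Then $\vartheta\le\ell N^{-\varepsilon}$.

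Fix $s$ supported in $\Lambda$ with $\|s\|_\infty\le1$. We have $\langle s,Te\rangle=\langle ST^*s,Se\rangle$. Let $c^0$ be the restriction of $ST^*s$ to $|k|\le N^3/2$. The discarded part is negligible in $\ell^2$, and Lemma 5 gives $\|c^0\|_X\lessapprox K^{d/2-1}$.

Apply Proposition 2 successively to $c^i/\|c^i\|_X$ and $\Omega_i$, conditioning on the earlier sets and stopping if $c^i=0$. All supports stay in $|k|\le N^3$. For small $\delta$, with overwhelming probability, this produces sequences with
$$\|c^{i+1}\|_X\le N^{-\varepsilon/4}\|c^i\|_X,\qquad\|y^i\|_\infty\le N^{-\varepsilon/4}K^{1-d/2}\|c^i\|_X.$$
Thus $\|c^\ell\|_2$ is negligible. The sum $y=\sum y^i$ satisfies $\|y\|_\infty\le\frac12$ and is negligible on $\Lambda$. For every $e\in\mathcal H_{\rm M}$,
$$\langle s,Te\rangle=\langle y,Te\rangle+\langle c^\ell+ST^*s-c^0,Se\rangle.$$
Since $\|Se\|_2\le\|Te\|_1$, this proves (2) with negligible $\eta$. Take a union bound over the $|\Lambda|+1$ sequences required by Lemma 1, and apply Proposition 1.

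(ii) The minimum value in (1) can only grow when $\Omega$ is enlarged. After decreasing $\varepsilon$ if necessary, Lemma 8 and Markov's inequality give, with probability tending to one,
$$\|f_N^\star\|_{1,\Psi}\,\|Tf_N\|_\infty\le N^{-\varepsilon/2}\|f_N\|_2^2.$$
The left side bounds $|\langle f_N^\star,f_N\rangle|$, which proves the $L^2$ assertion. Since $\|f_N\|_2^2\le\|f_N\|_{1,\Psi}\|Tf_N\|_\infty$, we also have $\|f_N^\star\|_{1,\Psi}\le N^{-\varepsilon/2}\|f_N\|_{1,\Psi}$, which proves the other one. □

Finally, $\beta\ge\frac12$, with equality only for $\alpha=1$. Hence, for every $\alpha\ne1$ in $(0,2)$, there are gap lengths and sampling rates at which the parabolic system recovers each video of Definition 2, while the system with parameter $\alpha$ fails on (7) and (9), respectively.
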